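# Uniqueness and Non-uniqueness for Crystal Surface Evolution in One Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the initial profile determines the solution of the crystal surface equation $\partial_th=\Delta e^{-\Delta_1h}$ on the circle. We consider weak solutions whose energy does not increase, whose adatom density is continuous in space, and whose chemical potential is singular only where that density vanishes. Such solutions exist for all data of bounded variation and obey an explicit law of facet motion, under which local minima are never pinned. We prove that the solution is unique when the datum is continuous and piecewise monotone, in particular when it is analytic. We then construct a $C^\infty$ datum, with infinitely many extrema, that has a continuum of solutions. Each of them is a limit of the unique solutions issued from smooth piecewise monotone data that converge in $C^\infty$. The construction uses a chain of amplifiers that carries a perturbation from arbitrarily small scales to a fixed scale.

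**AMS subject classifications.** 35A02, 35D30, 35K25, 35K67, 82B21

## 1. Introduction

Below the roughening temperature, a crystal surface relaxes by diffusion of adatoms. In the simplest continuum description, the height $h(x,t)$ has energy $\mathcal E(h)=\int|\nabla h|$. The chemical potential is the first variation $\mu=-\Delta_1h=-\nabla\cdot(\nabla h/|\nabla h|)$, and the Gibbs–Thomson relation gives the adatom density $\varrho=e^\mu$. Fick's law and conservation of mass lead to
$$\partial_th=\Delta e^{-\Delta_1h}.\tag{1.1}$$
See Liu, Lu, Margetis, and Marzuola [7] for the derivation and [6, 10] for related lattice models.

Replacing $e^\mu$ by $1+\mu$ gives the $H^{-1}$ total variation flow [3, 4]. This is the gradient flow of a convex functional in a Hilbert space, so its solutions are unique. Craig, Liu, Lu, Marzuola, and Wang [1] observed that (1.1) is formally a gradient flow of the same energy for a weighted $H^{-1}$ metric, and they built a numerical method on this structure. They left open the choice of a notion of weak solution and the proof of existence. Weak solutions are known when $\Delta_1$ is replaced by the Laplacian [2, 8] or by the $p$-Laplacian with $1<p\le2$ [11], and for a stationary problem involving $\Delta_1+\Delta_p$ [13]. For (1.1) itself, special facet solutions were derived formally in [7].

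We study (1.1) in one space dimension, the setting of the computations in [1, 7], and ask whether it determines the evolution of the surface. The answer depends on whether the initial profile has finitely many extrema.

In section 2, we define weak solutions and show that all of them obey an explicit facet law (Theorem 2.4). This extends the formal computations of [3, 7] and yields existence as a by-product. It also contradicts a prediction of [1, 7]: for our notion of solution, a narrow valley is not pinned. The density vanishes at its center, and the resulting flux fills it. In section 3, we prove uniqueness for continuous piecewise monotone data (Theorem 3.1).

Our main result, Theorem 4.1, is that uniqueness fails for a $C^\infty$ datum. Moreover, no extension of the flow on smooth piecewise monotone data is continuous at this datum, even for the $C^\infty$ topology. Thus the Cauchy problem for (1.1) is ill-posed, in contrast with the linearized law.

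The cause is the asymmetry of the exponential. A peak of small length $\ell$ descends with speed roughly $e^{2/\ell}$, while a valley rises with speed only $8/\ell^2$. At small scales, peaks therefore spread in order of length, and valleys are inert. We use this to build a finite pattern that copies the displacement of one jump into many cells and then adds up the copies. Infinitely many such patterns, accumulating at a point, give the datum. Inverse cascades are a known route to non-uniqueness in other problems [5, 9], and the idea of assembling a cascade from simple circuits appears in Tao's work [12]. We use no results from these papers.

Several questions remain. We do not treat higher dimensions, we do not know which solutions are selected by regularizing the energy, and we do not characterize the data for which uniqueness fails.

## 2. Crystal height evolution as a motion of facets

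### 2.1. Weak solutions

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $\mathcal E(h)=|Dh|(\mathbb T)$.

**Definition 2.1.** A continuous function $\varrho\ge0$ is a *density for* $h\in BV(\mathbb T)$ if $\log\varrho\in L^1$ and there are $z\in BV(\mathbb T)$ and a finite measure $\nu\ge0$, concentrated on $\{\varrho=0\}$, such that
$$|z|\le1,\qquad\int z\,dDh=\mathcal E(h),\qquad -Dz=\log\varrho\,dx-\nu.$$
At a jump, $z$ is taken to be the average of its one-sided limits.

**Definition 2.2.** A *weak solution* with datum $h_0\in BV(\mathbb T)$ is a function $h\in C([0,\infty);L^1)$ with $h(0)=h_0$, together with $\varrho\in L^1_{loc}([0,\infty);C(\mathbb T))$, such that:

1. $\partial_th=\partial_x^2\varrho$ in distributions;
2. $\varrho(t)$ is a density for $h(t)$ for a.e. $t$;
3. $\mathcal E(h(t))\le\mathcal E(h(s))$ for $s=0$ and a.e. $s>0$, and all $t\ge s$.

**Remark 2.3.** The measure $-Dz$ is the chemical potential. As in [2, 8, 11], it may have a negative singular part. We require this part to lie where $e^\mu=0$. Continuity of $\varrho$ is natural, since the formal dissipation is $4\int|\partial_x\sqrt\varrho|^2$. Any weaker definition inherits our non-uniqueness result.

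Fix $w_0$ on $\mathbb R$ with $w_0''=h_0$, and set
$$w(t,x)=w_0(x)+\int_0^t(\varrho(s,x)-1)\,ds,\qquad\text{so that }\ \partial_x^2w=h.$$

### 2.2. The facet law

A *facet* of $h$ is a maximal closed interval of positive length in whose interior $h$ is constant. It is a *peak* if $h$ is strictly lower just outside both ends, and a *valley* if $h$ is strictly higher there. Peaks and valleys are called *extremal*.

We call $h$ *faceted* if it is constant, or if it has finitely many extremal facets $[a_i,b_i]$, alternately peaks and valleys, and is monotone from each one to the next. The interval $[b_i,a_{i+1}]$ is a *branch*. A branch reduced to a point is a *wall*. We write $\ell_i$ and $H_i$ for the length and height of an extremal facet, and $J\ge0$ for the size of the jump of $h$ at one of its ends. Upper signs refer to peaks and lower signs to valleys.

The function $G(A)=\int_0^1\log(1+A(1-y^2))\,dy$ is increasing and strictly concave on $[-1,\infty)$, with $G(-1)=-2$ and $G(0)=0$. Define
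$$A_+(\ell)=G^{-1}(2/\ell),\qquad A_-(\ell)=\begin{cases}-G^{-1}(-2/\ell),&\ell\ge1,\\1,&\ell\le1.\end{cases}$$
The *speeds* $V_\pm=8A_\pm/\ell^2$ and the *fluxes* $f_\pm=\ell V_\pm/2$ are positive, decreasing, and locally Lipschitz. Since $G(A)=\log A+O(1)$ for large $A$,
$$\text{each of }A_+,\ V_+,\ f_+\text{ equals }e^{(2+o(1))/\ell}\text{ as }\ell\to0.\tag{2.1}$$
For faceted $h$, let $V_i=V_\pm(\ell_i)$, $f_i=f_\pm(\ell_i)$, and
$$\mathsf M(h)=1+\sum_i\pm\frac{V_i}2(x-a_i)(b_i-x)\mathbf 1_{[a_i,b_i]}.$$

**Theorem 2.4** (facet law). *Let $h$ be a weak solution. Then $h(t)$ is faceted for every $t>0$, and $\varrho=\mathsf M(h)$ for a.e. $t$. The number of extremal facets is nonincreasing and right continuous. Call a maximal time interval on which it is constant a phase. If $h_0$ is faceted, the first phase includes $t=0$.*

1. *In each phase, the quadratic polynomial $P_i$ that equals $w$ on the $i$th extremal facet is locally Lipschitz in time, and*
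$$\dot P_i=\pm\frac{V_i}2(x-a_i)(b_i-x),\qquad\dot H_i=\mp V_i.\tag{2.2}$$
2. *In each phase, the interior of each branch shrinks, and $w$ does not change on it. An end $a$ of a branch with nonempty interior satisfies $J|\dot a|=f$ a.e., where $f$ is the flux of the adjacent facet. A wall remains a wall, and $J\dot a=f_{\rm left}-f_{\rm right}$.*
3. *At the end of a phase, the $P_i$ converge. Each extremal facet at that time contains the limit positions of an earlier one of the same type.*
4. *For $0\le s\le t$ with $t>0$,*
$$\mathcal E(h(t))+2\int_s^t\sum_iV_i=\mathcal E(h(s)),\qquad\max_if_i(t)\le\frac{\pi\mathcal E(h_0)}{2t}.\tag{2.3}$$

*In particular, every valley rises with speed at least $V_-(2\pi)$, and $h$ is constant from time $\mathcal E(h_0)/(2V_-(2\pi))$ on.*

By choosing predecessors in item 3, we can follow each extremal facet back to $t=0+$, with $P$ continuous and the cyclic order preserved. A branch keeps shrinking as long as its two facets survive.

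*Proof.* **Step 1: almost every time.** Let $\varrho$ be a density for $h$. Near a zero of $\varrho$, the function $z$ is strictly increasing, so $|z|<1$ there. Elsewhere $z$ is $C^1$. Hence $\{z=1\}$ and $\{z=-1\}$ are disjoint compact sets on which $\varrho=1$. They support $(Dh)^+$ and $(Dh)^-$, respectively, so $h$ is faceted.

Let $U$ be a rational interval and $\phi\in C_c^\infty(U)$. The absolutely continuous function $t\mapsto\int h\phi'$ vanishes whenever $Dh(t)=0$ on $U$. Its derivative $\int\varrho\phi'''$ therefore vanishes at almost all such times. Using countably many $\phi$, we find that for a.e. $t$, the density is quadratic on each facet. If $h(t)$ is constant, this gives $\varrho=1$.

Otherwise, on a facet $[a,b]$ of length $\ell$, we have $\varrho=1+4A(x-a)(b-x)/\ell^2$ with $A\ge-1$, and
$$\ell G(A)-\nu((a,b))=z(a)-z(b).$$
The right side is $2$ on a peak, $-2$ on a valley, and $0$ on any other facet. Also $\nu((a,b))=0$ unless $A=-1$. Solving for $A$ gives $\varrho=\mathsf M(h)$. The same computation shows that $\mathsf M(h)$ is a density for every faceted $h$.

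**Step 2: dissipation.** At a.e. time $t$, choose a smooth $\zeta$ with $|\zeta|\le1$ that equals $1$ near the ascending branches and $-1$ near the descending ones. Then $\mathcal E(h(s))\ge\int\zeta\,dDh(s)$, with equality at $s=t$. Comparing derivatives gives $\frac d{dt}\mathcal E=-2\sum V_i$ a.e.

Call $s$ *good* if $\mathcal E(h(t))\le\mathcal E(h(s))$ for all $t\ge s$. By monotonicity and lower semicontinuity,
$$\mathcal E(h(t))+2\int_s^t\sum V_i\le\mathcal E(h(s))\qquad\text{for good }s\text{ and }t\ge s.\tag{2.4}$$

**Step 3: no new extrema.** Let $t_0$ be good, with $h(t_0)$ faceted and nonconstant. Let $U_i$ be the interval of length $\frac34\ell_i$ concentric with its $i$th extremal facet. Choose $\zeta$ as above, equal to $\pm1$ outside the $U_i$, and strictly monotone with $|\zeta'|\le3/\ell_i$ on $U_i$.

For $t$ near $t_0$, continuity in $L^1$ prevents $h(t)$ from being constant on a fixed neighborhood of any $a_i(t_0)$ or $b_i(t_0)$. So a facet $[a,b]$ of $h(t)$ that meets $U_i$ meets no other $U_j$, and $b-a\le\frac43\ell_i$. If it is extremal with speed $V$, it contributes
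$$\mp V\Big[\frac{b-a}2\big(\zeta'(a)+\zeta'(b)\big)-\big(\zeta(b)-\zeta(a)\big)\Big]$$
to $\frac d{dt}\int\zeta\,dDh=-\int\zeta'''\varrho$.

The two terms being subtracted have the same sign, and the second has modulus at most $2$. If at most one end lies in $U_i$, the first also has modulus at most $2$. If both ends lie in $U_i$, put $y=(b-a)/\ell_i$. Then the first has modulus at most $3y$ and the second at least $3y-\frac14$. In all cases the bracket has modulus at most $2$.

Thus $\frac d{dt}\int\zeta\,dDh\ge-2\sum V_j$. With (2.4), this gives $\mathcal E(h(t))\le\int\zeta\,dDh(t)$. Hence, for a short time, $h(t)$ is constant on each $U_i$ and monotone between consecutive ones. Restricting $\partial_tw=\mathsf M(h)-1$ to $U_i$ proves (2.2).

**Step 4: branches.** Consider an ascending branch $[b_i,a_{i+1}]$ and a point $x$ between $U_i$ and $U_{i+1}$. The quantities $w-P_i$ and $P_{i+1}-w$ are nonnegative at $x$. Both are positive exactly when $x$ is interior to the branch. In that case $\partial_tw=0$, and both decrease by (2.2). So their product is nonincreasing, and the interior of the branch shrinks. Descending branches are symmetric.

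If the interior is nonempty, then for $s>t$ the left end $a$ of the peak satisfies
$$P'(s,a(s))-P'(t,a(s))=\int_{a(s)}^{a(t)}\big(H(t)-h(t,x)\big)\,dx.$$
Dividing by $s-t$ gives $f=J|\dot a|$ a.e. The other ends are treated in the same way. A wall is the zero of $P_i'-P_{i+1}'$, and differentiating this relation gives its law.

Each $\ell_i$ is therefore the sum of a nondecreasing function and a Lipschitz function. Both ends of a facet with maximal flux move outward. Since $f_\pm$ decrease, $\max_if_i$ is nonincreasing.

**Step 5: continuation.** Suppose this structure holds on $[t_0,t_1)$. The bound on the fluxes keeps the lengths bounded below, so the $P_i$ converge as $t\uparrow t_1$. Along a subsequence, the facets converge to nondegenerate intervals. The function $h(t_1)$ is constant on these intervals and monotone between them.

Thus $h(t_1)$ is faceted, item 3 holds, and the maximal flux does not jump upward. The energy $\sum|H_{i+1}-H_i|$ is left continuous at $t_1$, so $t_1$ is good, and Step 3 applies again.

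Good times at which $h$ is faceted accumulate at $0$, so this covers all $t>0$. The energy identity follows from (2.2), and it extends to $s=0$ by lower semicontinuity. Finally, $f_i\le\pi V_i$ and the monotonicity of $\max f_i$ give the flux bound. ∎

**Remark 2.5** (pinning). In [7], valleys shorter than a critical length are predicted not to expand. Here a valley with $\ell<1$ has $\varrho=0$ at its center, where $\nu$ has an atom of mass $2-2\ell$, and it rises with speed $8/\ell^2$.

### 2.3. Compactness and existence

**Proposition 2.6.** *Let $h^k$ be weak solutions with $h^k(0)\to h_0$ in $L^1$ and $\mathcal E(h^k(0))\to\mathcal E(h_0)<\infty$. Then a subsequence converges in $C([0,T];L^1)$, for every $T$, to a weak solution with datum $h_0$. Every $h_0\in BV(\mathbb T)$ has a weak solution.*

*Proof.* For every $r>0$, we have $\|\varrho^k-1\|_\infty\le1+A_+(r)+r^2\sum V_i$. By (2.3), the functions $\|\varrho^k(t)\|_\infty$ are uniformly integrable in time. With the $BV$ bound, this gives a subsequence converging in $C([0,T];L^1)$ to some $h$.

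Fix $\tau>0$. For $t\ge\tau$, (2.3) bounds the lengths of extremal facets from below, and hence bounds their number and the number of phases. The times at which some extremal facet has an end with $J<\epsilon$ form a set of measure at most $C_\tau\epsilon$. Indeed, at a wall $J$ decreases at a rate bounded below, and at any other end $\int f/J\,dt\le2\pi$ in each phase.

Consider faceted functions with a common $BV$ bound, whose extremal facets have lengths and jumps bounded below. Within this class, $L^1$ convergence implies convergence of the extremal facets and their heights. So the class is closed, and $\mathsf M$ and $\mathcal E$ are continuous on it. It follows that $h(t)$ is faceted for a.e. $t$, and that $\varrho^k\to\mathsf M(h)$ and $\mathcal E(h^k)\to\mathcal E(h)$ in measure in time. Uniform integrability and lower semicontinuity now give Definition 2.2.

For a step datum, move the extremal steps by $\dot H=\mp V$ and the jumps by $[h]\dot a=-[\partial_x\mathsf M(h)]$. This locally Lipschitz system of ODEs produces a weak solution. If its maximal time is finite, the first paragraph shows that $h$ converges there in $L^1$. The limit is a step function with fewer jumps, and we restart from it. Finally, every $BV$ function is a limit of step functions in $L^1$ with convergence of the energy. ∎

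## 3. Uniqueness for piecewise monotone data

**Theorem 3.1.** *Suppose that $h_0$ is either faceted, or continuous and piecewise monotone with finitely many pieces. Then it has exactly one weak solution, and the whole sequence in Proposition 2.6 converges to it.*

*Proof.* **Faceted data.** Let $h^1,h^2$ be two solutions. For a short time, both have the facet structure of $h_0$ and are determined by their polynomials $P_i$ and their facet ends. The position of a wall is a Lipschitz function of the $P_i$.

Consider instead the left end of a peak whose left branch has nonempty interior. Suppose that $a^2<a^1$. Both points satisfy $(P^j)'(a^j)=w_0'(a^j)$, and $h_0\le H^1-J^1$ between them. Therefore
$$J^1(a^1-a^2)\le\int_{a^2}^{a^1}(H^1-h_0)=(P^2-P^1)'(a^2).$$
The other ends are similar. By Theorem 2.4(2), $1/J^1$ and $1/J^2$ are integrable in time. So (2.2) gives $|\dot P^1-\dot P^2|\le\kappa(t)|P^1-P^2|$ with $\kappa\in L^1$, where $P^j$ denotes the list of all the polynomials. By Gronwall's inequality, the solutions agree for a short time. Since they remain faceted and are continuous in $L^1$, they agree forever.

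**Continuous data.** Suppose $h_0$ is nonconstant, with $N$ local maxima and $N$ local minima, where an extremal interval counts once. As $t\to0$, we have $h(t)\to h_0$ in $L^1$ with convergence of the energy. Since $Dh_0$ has no atoms, the convergence is uniform.

Follow the extremal facets of $h(t)$ backward in time. Peaks become higher and valleys lower, so their oscillation persists in $h_0$. Hence $h(t)$ has at most $N$ peaks.

On each monotone piece of $h_0$, choose a point where $h_0$ is strictly between its end values. For small $t$, each of the $2N$ resulting arcs contains an extremal facet in its interior, and there are no others. By Theorem 2.4(2), $w=w_0$ off these facets.

Consider an arc containing a peak $[a,b]$. On this arc $P\ge w\ge w_0$, and $a,b$ are the extreme points at which $P=w_0$. The height $H$ decreases strictly from the maximum of $h_0$ on the arc, so every maximum point lies in $(a,b)$.

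Suppose that two solutions, possibly at different small times, have the same height. Then $P^1-P^2$ is affine, nonpositive on $[a^1,b^1]$, and nonnegative on $[a^2,b^2]$. These intervals have a common interior point, so $P^1=P^2$. Thus the facet is a function of $H$, the same for both solutions, and
$$t=\int_{H(t)}^{H(0+)}\frac{dH}{V_+(\ell(H))}.$$
Valleys are treated in the same way. The solutions therefore agree for small $t$, and the first part applies afterward. ∎

**Remark 3.2.** Let $h_0$ be continuous and piecewise monotone, and equal to $\kappa x^2/2$ near $0$, with $\kappa>0$. The valley preserves mass and first moment, so it is symmetric with $H=\kappa\ell^2/24$. Since $\dot H=8/\ell^2$, the minimum rises as $H(t)=\sqrt{2\kappa t/3}$ for small $t$.

**Remark 3.3** (the scheme of [1]). Take $h_0=\operatorname{sgn}(\sin x)$. Suppose the mollified mobility in [1] is computed with $\operatorname{sgn}0=0$ and without counting jumps, as the minmod slope used there does. Then it equals $1$ on all multiples of $h_0$, and the spatially continuous semi-implicit scheme gives $h^n=(1-24n\tau/\pi^3)_+h_0$. This does not converge to the weak solution. Indeed, concavity of $G$ gives $f_+(\pi)>f_-(\pi)$, so the walls of the weak solution move.

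## 4. Non-uniqueness for smooth data

### 4.1. Statement of the main result

**Theorem 4.1.** *There are $h_0\in C^\infty(\mathbb T)$, a time $T>0$, and a continuum of weak solutions with datum $h_0$ whose values at time $T$ are pairwise distinct. Each of them is the limit in $C([0,T];L^1)$ of the unique solutions issued from a sequence of smooth faceted data that converge to $h_0$ in $C^\infty$.*

**Remark 4.2.** All these solutions satisfy the energy identity (2.3), so that identity does not select among them. Any solution map that agrees with Theorem 3.1 on smooth faceted data is discontinuous at $h_0$, from $C^\infty$ to $L^1$.

We first identify the dynamics at small scales (sections 4.2 and 4.3). We then build an amplifier for these dynamics (section 4.4) and connect infinitely many amplifiers (section 4.5).

### 4.2. The spreading flow

Let $g$ be a step function on a compact interval $I$. Its *steps* are its maximal intervals of constancy. A *peak* is a step, other than the first and last, that is higher than both neighbors.

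Consider a peak $[a_0,b_0]$ with length $\ell_0$, height $H_0$, and jumps $J_a,J_b$. To *spread* it is to replace $g$ on $[a,b]=[a_0-\alpha,b_0+\beta]$ by a constant $H$ with the same mass and first moment. While $a$ and $b$ stay in the neighboring steps, this means
$$J_a\frac\alpha{\ell_0+\alpha}=J_b\frac\beta{\ell_0+\beta},\qquad H=H_0-\frac{J_a\alpha+J_b\beta}\ell,\qquad\ell=\ell_0+\alpha+\beta.\tag{4.1}$$
There is exactly one solution for each $\ell\ge\ell_0$, and $\alpha,\beta$ increase with $\ell$.

If $w''=g$, spreading replaces $w$ on $[a,b]$ by the parabola $P$ tangent to it at $a$ and $b$. Differentiating the tangency conditions, with $J_a,J_b$ now the current jumps, gives
$$dP=\tfrac12(x-a)(b-x)|dH|,\qquad-J_a\,da=J_b\,db=-\tfrac\ell2\,dH=:dm.\tag{4.2}$$
We call $m$ the mass *emitted* to each side. For either jump, $dJ=-2\,dm/\ell$ and $d\ell\ge dm/J$. So $J\ell^2$ is nondecreasing, and the jumps stay positive.

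The *spreading flow* $g_\lambda$, $\lambda\ge\lambda_0$, is defined as follows. Each peak rests until $\lambda$ reaches its length, and then it spreads with $\ell=\lambda$. When a step is used up, we continue from the new step function. A peak that comes to abut a higher step ceases to be a peak, and stops.

The flow is *regular* on $[\lambda_0,\lambda_1]$ if:

- the initial peaks have lengths in $[\lambda_0,2\lambda_0)$;
- steps that become adjacent always have different heights;
- the two end steps are shorter than $\lambda_0$ and are never used up.

No new peaks are created, so the peaks of $g_\lambda$ then have lengths in $[\lambda,2\lambda)$.

### 4.3. Convergence to the spreading flow

We begin with two exact inequalities for weak solutions.

**Lemma 4.3.** *Follow a peak $[a,b]$, with polynomial $P$, height $H$, and flux $f$, for positive times.*

1. *If $x$ has belonged to the peak at some time up to $t$, then $P(t,x)-w(t,x)\le t$.*
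2. *Fix $y_0<a$, and set $\mathcal A(t)=\max_{y_0\le y\le a}\int_y^a(H-h)\,dx\ge0$. As long as $y_0$ is not a maximizer, $\dot{\mathcal A}\le-f$ a.e.*

*Proof.* When $x$ is in the peak, $P-w=0$ at $x$. Otherwise $\dot P\le0$ and $\partial_tw\ge-1$ at $x$. This proves item 1.

For item 2, note that $\int_y^a(H-h)=\partial_xw(y)-P'(y)$, which vanishes on the peak. So $\mathcal A$ is locally Lipschitz, and the maximum is attained to the left of $a$. At the leftmost maximizer $y$, the function $h$ is not locally nondecreasing, so $y$ lies in a descending branch.

Now $\partial_x\varrho\le0$ from the midpoint of any peak to the midpoint of the next valley. At a.e. time the facet ends are continuous, so $\partial_xw(\cdot,y)$ is nonincreasing near that time. Moreover, $\dot P'(y)\ge f$ by (2.2). A backward difference quotient, with $y$ fixed, gives the claim. ∎

Let $\sigma_k\to0$ and $0<\eta_k\le1$, with $\sigma_k\log\eta_k\to0$. Let $h^k$ be weak solutions with bounded initial energies. We measure lengths in units of $\sigma_k$ and heights in units of $\eta_k$, from arbitrary origins, and $w$ in units of $\eta_k\sigma_k^2$. We label time by the *clock* $\lambda$, defined by
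$$t=e^{-2/(\sigma_k\lambda)}.$$
For $\lambda$ in compact subsets of $(0,\infty)$, (2.1)–(2.3) give three facts in these units.

- **(A)** At clock $\lambda$, every peak has length at least $\lambda-o(1)$.
- **(B)** Fix $\epsilon>0$. Up to clock $\lambda$, a peak loses height $o(1)$ during the times when its length exceeds $\lambda+\epsilon$.
- **(C)** A peak raises $w$ on its facet by $\frac12(x-a)(b-x)|dH|$. The valleys change $w$ by $o(1)$ in total, because $\varrho\ge0$ and $t=o(\eta_k\sigma_k^2)$.

**Proposition 4.4.** *Let $g_\lambda$ be a regular spreading flow on $I$ for $\lambda\in[\lambda_0,\lambda_1]$. Suppose $h^k\to g_{\lambda_0}$ in $L^1(I)$ at clock $\lambda_0$. Let $\theta_k$ be times with clocks in $[\lambda_0,\lambda_1]$. Suppose that, from clock $\lambda_0$ until just before $\theta_k$, the $h^k$ are uniformly bounded on $I$ and no peak meets $\partial I$. Then*
$$\|h^k(t)-g_{\lambda(t)}\|_{L^1(I)}\to0$$
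*uniformly from clock $\lambda_0$ up to time $\theta_k$. Moreover, if a peak of $g_{\lambda_0}$ is still a peak of $g_\lambda$, then for large $k$ the corresponding peak of $h^k$ survives until clock $\lambda$ or time $\theta_k$, whichever comes first.*

*Proof.* By (A), the number of peaks in $I$ is bounded, so the $h^k$ are bounded in $BV(I)$.

It suffices to prove a local statement. Suppose that $t_k$ has clock tending to $\lambda$ and that $h^k(t_k)\to g:=g_\lambda$. We show that the conclusions hold from $t_k$ until clock $\lambda+\epsilon'$, for some $\epsilon'>0$. By a diagonal argument, this statement also applies at the supremum of the clocks up to which the conclusions hold, which proves the proposition.

Choose $\kappa>0$ small in terms of $g$ and $\lambda$, and then $\epsilon\ll\kappa^2$. Choose $\epsilon'$ so that no step disappears in $(\lambda,\lambda+\epsilon']$ and $\|g_{\lambda'}-g\|_{L^1}\le\epsilon/2$ on that interval. Let $\bar t_k$ be the first time after $t_k$ at which $\|h^k-g\|_{L^1}=\epsilon$, or the clock reaches $\lambda+\epsilon'$, or $t=\theta_k$.

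**Step 1: locating the peaks.** Before $\bar t_k$, each peak of $h^k$ in $I$ has length at least $\lambda/2$. It therefore lies in the $\kappa$-neighborhood of a single step of $g$, and its height is within $\kappa$ of the height of that step. We say that it is *attached* to the step. Its positions at nearby times overlap in length at least $\lambda/4$, so the step does not change. By (A), it is not an end step.

Let $S$ be a peak of $g$. On each side of $S$, at distance between $2\kappa$ and $3\kappa$, there is a point where $h^k$ is within $\kappa$ of $g$. The maximum of $h^k$ between these two points is attained on a peak attached to $S$. There is only one such peak, by (A) and $|S|<2\lambda$. So this peak survives, and its polynomial satisfies $P^k\ge w^k$ on the $2\kappa$-neighborhood of $S$.

**Step 2: the other peaks are negligible.** Suppose a peak is attached to a step that is not a peak of $g$. That step has a higher neighbor, say on the left. Apply Lemma 4.3(2), with $y_0$ the left end of this neighbor. The point $y_0$ is not a maximizer, because $\int(H-h^k)<0$ over the left half of the neighbor. Also $\mathcal A(t_k)\to0$. Since $f=\frac\ell2|\dot H|$, the peak loses height $o(1)$ before $\bar t_k$. By (C), it changes $w^k$ by $o(1)$.

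**Step 3: the shape of the limit.** Take any $s_k\in[t_k,\bar t_k]$. Pass to a subsequence along which the clock tends to some $\lambda'$ and $h^k(s_k)\to g'$. We may also assume that, for each peak $S$ of $g$, the interval swept by the attached peak during $[t_k,s_k]$ converges to some $[\hat a,\hat b]$. These intervals are disjoint.

By Step 1 and Lemma 4.3(1), $P^k-w^k\to0$ on the swept interval at time $s_k$. So $g'$ is constant on $[\hat a,\hat b]$, equal to the limit of the heights of the peak. By Step 2 and (C), the limit $v$ of $w^k(s_k)-w^k(t_k)$ vanishes off these intervals. Since $v''=g'-g$, the functions $g'$ and $g$ have the same mass and first moment on $[\hat a,\hat b]$.

A nonconstant monotone function has nonzero moment about the midpoint of its interval. Hence either $[\hat a,\hat b]\subset S$, or it extends beyond $S$ on both sides. In both cases, $g'$ is given near $S$ by (4.1), for some $\ell\ge\ell_0=|S|$. By (A), $\ell\ge\lambda'$.

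**Step 4: the length.** Suppose that $\ell>\ell'>\max(\ell_0,\lambda')$. Write $H(\cdot)$ for the height in (4.1). Let $s_k'<s_k$ be the time at which the attached peak has height $H(\ell')$. By Step 3, the limit profile near $S$ at time $s_k'$ is the one with length $\ell'$.

By (4.2), the integral of $w^k$ over the $\kappa$-neighborhood of $S$ increases between $s_k'$ and $s_k$ by at least
$$\frac{(\ell')^3}{12}\big(H(\ell')-H(\ell)\big)-o(1).$$
By (B), (C), and Step 2, it increases by at most $\frac{(\lambda')^3}{12}\big(H(\ell')-H(\ell)\big)+o(1)$. This is a contradiction.

Thus $\ell=\max(\ell_0,\lambda')$ and $g'=g_{\lambda'}$. Since the $s_k$ were arbitrary, the convergence is uniform up to $\bar t_k$. In particular, for large $k$ the distance $\epsilon$ is never reached. ∎

### 4.4. An amplifier

Fix integers $\Theta\ge4$ and $n\ge4$. Set $\xi_i=i^2/(4n^2)$ and $e_i=3i+\xi_i$ for $0\le i\le n$. For $1\le i\le n$, set
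$$L_i=e_i-e_{i-1},\quad K_i=(3-i/n)\Theta,\quad q_i=\tfrac12K_iL_i(\xi_{i-1}+\xi_i),\quad p_i=K_iL_i-q_i.$$
Then
$$3<L_1<\dots<L_n<\tfrac{13}4,\qquad3\Theta>K_1>\dots>K_n=2\Theta,\qquad0<q_i<p_i.$$
Let $\bar g$ equal $p_i$ on $(3i-2,3i-1)$, $q_i$ on $(3i-1,3i)$, and zero elsewhere. On $[e_{i-1},e_i]$, it has mass $K_iL_i$, and its center of mass is the midpoint.

Let $\delta>0$ be small, $|r|\le\delta$, and $1\le Y\le4$. The *amplifier* $g^{r,Y}$ is the step function on $I=[-1,3n+\frac12]$ that consists, from left to right, of:

- a step of height $3\Theta+Y$ ending at $-\frac78+r$, and a step of height $3\Theta$ ending at $-\frac34$;
- the *receiver* $[-\frac34,0]$, of height $3\Theta+1$;
- for each $j=0,\dots,3n-2$, a *groove* of height $-\delta^{-2}$, followed by *block* $j$, which has length $1+j\delta^2$ and height $\bar g(j+\frac12)$;
- a step of length $1$ and height $q_n$, and a final step of height $0$.

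The first groove has width $(\frac3{28}+\delta)\delta^2$, and the others have width $2\delta^3$. We call block $3i-2$ the $i$th *collector*. Below, constants in $O(\cdot)$ depend on $\Theta$ and $n$.

**Lemma 4.5.** *For each $\Theta$ there are $n$, $\delta_*>0$, and $\Gamma$ with $|\Gamma|\ge20$ such that the following holds for $\delta\le\delta_*$. The spreading flow from $g^{r,Y}$ is regular on $[\frac23,4]$. Its final state is nonincreasing. The steps of that state are the first step, the spread receiver, intervals $[E_{i-1},E_i]$ for $1\le i\le n$, and the final step. The interval $[E_{i-1},E_i]$ has height $K_i+O(\delta)$, and*
$$E_i=e_i+O(\delta),\qquad|E_n-e_n-\Gamma r|\le4\delta.\tag{4.3}$$
*At $\lambda^\sharp=(L_{n-1}+L_n)/2$, the last collector is still a peak. From then on, every other step is shorter than $\lambda^\sharp$.*

*Proof.* **Receiving the signal.** The receiver is the shortest peak, so it spreads first. Its right jump is $\delta^{-2}+O(1)$. By (4.2), up to errors $O(\delta^2)$, its left jump at length $\ell$ is $9/(16\ell^2)$, and it has emitted the mass $\frac34-\frac9{16\ell}$.

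It reaches the first step at $\ell=\frac78-r+O(\delta^2)$. It is then lower than that step, and it stops. With $\gamma=\frac{36}{49}$, it has emitted $\frac3{28}-\gamma r+O(\delta^2)$. Define the area of a groove as $\delta^{-2}$ times its width. The first groove is left with area $\delta+\gamma r+O(\delta^2)$.

**Copying the signal.** Blocks $0,\dots,3n-3$ now act in order. Block $j$ starts at $\lambda=1+j\delta^2$ and fills its left groove within a further $O(\delta^3)$, before the next block starts. It emits the same mass to the right.

Unless it is a collector, it is then lower than its left neighbor, and it stops. A collector continues, but its left jump is now bounded. It therefore emits only $O(\delta^2)$ more before $\lambda_*=1+(3n-2)\delta^2$.

Thus the emitted masses satisfy $m_j=2\delta-m_{j-1}+O(\delta^2)$, which gives
$$m_j=\delta+(-1)^j\gamma r+O(\delta^2).$$
Since $\gamma<1$, each block fills its left groove without filling its right one, as claimed. Block $j$ is lowered by $2m_j+O(\delta^2)$.

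Define the $C^1$ function $\omega(x)=(-1)^j(x-j)(j+1-x)$ for $x\in[j,j+1]$. At $\lambda_*$, the only peaks are the collectors. To the right of the receiver, the state is
$$g_*=\bar g+(-2\delta+\gamma r\omega'')\mathbf 1_{[0,3n-2]}+\text{(last groove)}+O(\delta^2)\quad\text{in }L^1.\tag{4.4}$$
The last groove lies near $3n-2$ and has area at most $2\delta$. The last collector fills it by $\lambda=1+O(\delta)$ and remains a peak.

**Adding the copies.** First consider the profile $\bar g$, with a higher step ending at $0$. The right jump of collector $i$ is smaller than its left jump. By (4.1), it covers the step of height $q_i$ before its length reaches $3$. It then spreads symmetrically about the midpoint of $[e_{i-1},e_i]$. At $\lambda=L_i$, it occupies this interval and has height $K_i$.

Since the $L_i$ increase and the $K_i$ decrease, each collector at that moment meets a higher step that has already stopped. So it stops too. By continuity in (4.1), the same collisions occur in the same order for $g_*$ when $\delta$ is small. This gives regularity and the qualitative assertions.

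Collector $i$ conserves mass and first moment. Hence $g_*$ has zero moment on $[E_{i-1},E_i]$ about the midpoint of that interval. Also $E_0=O(\delta^2)$. Put $d_i=E_i-e_i$. From (4.4), we first get $d_i=O(\delta)$, and then
$$d_i+d_{i-1}=\frac2{K_iL_i}\int_{e_{i-1}}^{e_i}\Big(x-\frac{e_{i-1}+e_i}2\Big)(g_*-\bar g)\,dx+O(\delta^2).\tag{4.5}$$
For $i<n$, the constant $-2\delta$ does not contribute. Integration by parts gives
$$\int_{e_{i-1}}^{e_i}\Big(x-\frac{e_{i-1}+e_i}2\Big)\omega''\,dx=-(-1)^i\chi_i,$$
where
$$\chi_i=L_i(\xi_i-\xi_{i-1})+\xi_i(1-\xi_i)+\xi_{i-1}(1-\xi_{i-1})\ge\tfrac34\xi_i.$$
Multiply (4.5) by $(-1)^i$ and sum over $i<n$. The left side telescopes, and all terms on the right have the same sign. We obtain
$$d_{n-1}=-\Gamma r+O(\delta^2),\qquad\Gamma=(-1)^{n-1}\,2\gamma\sum_{i<n}\frac{\chi_i}{K_iL_i}.$$
Here $|\Gamma|\ge cn/\Theta$ with an absolute constant $c>0$, so we can choose $n$ with $|\Gamma|\ge20$.

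Finally, $\|g_*-\bar g\|_{L^1(e_{n-1},e_n)}\le6\delta+O(\delta^2)$. So (4.5) gives $|d_n+d_{n-1}|\le6\delta/K_n+O(\delta^2)$, and (4.3) follows. ∎

### 4.5. Proof of non-uniqueness

Set $\sigma_k=6^{-k}$ and $T_k=e^{-3/\sigma_k}$. At scale $\sigma_k$, the time $T_k$ has clock $\frac23$ and the time $T_{k-1}$ has clock $4$.

Let $k_0$ be larger than a suitable absolute constant. A sequence $(\Theta_k,\delta_k)_{k\ge k_0}$ is *admissible* if, with $n_k=n(\Theta_k)$ from Lemma 4.5,
$$\delta_k\le\delta_*(\Theta_k),\qquad\max(\Theta_k,n_k,1/\delta_k)\le k,\qquad\delta_k/2\le\delta_{k+1}\le\delta_k.$$
Put $\eta_{k_0}=4^{-k_0}$ and $\eta_k=\eta_{k-1}/\Theta_k$. Then $k^{-k}\le\eta_k\le4^{-k}$.

**The datum.** *Stage $k$* is the part of the amplifier with parameters $(\Theta_k,\delta_k)$ that starts with the receiver, with its final step extended to $3n_k+1$. It is drawn in units of $\sigma_k$ and $\eta_k$.

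Place stage $k$ immediately to the left of stage $k-1$, so that its level $0$ is the level $3\Theta_{k-1}$ of stage $k-1$. Then the points
$$3n_k-\tfrac12,\quad e_{n_k},\quad3n_k+\tfrac12,\quad3n_k+1$$
of stage $k$ are, respectively, the points $-1$, $-\frac78$, $-\frac56$, $-\frac34$ of stage $k-1$.

The stages accumulate at a point and a height, both of which we take to be $0$, and they lie in $(0,1)$. Complete the profile by the height $0$ on $[-1,0]$ and the height $1$ on the rest of $\mathbb T$.

Now replace each jump of stage $k$, including the left end of its receiver, by a fixed smooth, strictly monotone transition, rescaled to width $\sigma_k^2$. Use the width $\sigma_{k_0}^2$ for the two outer jumps. We call these transitions *flanks*. This defines $h_0$.

For $N>k_0$ and $|s|\le\delta_N$, define the truncated datum $h_0^{N,s}$ as follows. Delete the stages $k>N$. Continue the height $0$ up to the point $-\frac78+s$ of stage $N$, and descend there by a flank of width $\sigma_N^2$ to the level $3\Theta_N$ of that stage. In the units of stage $N$, this descent has size $3\sum_{j\ge N}\eta_j/\eta_N\in[3,4]$.

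The truncated data are smooth and faceted, and their energies are bounded by an absolute constant. In the next two lemmas, $h$ is the solution with datum $h_0^{N,s}$, and $w_0''=h_0^{N,s}$.

Let $R_k$ be the interval from $x=0$ to the point $-\frac56$ of stage $k$. Let $\mathcal F_k$ consist of the two outer flanks and the flanks of the stages $j\le k$. A *peak of stage $j$* is one that descends from an initial peak of that stage.

**Lemma 4.6** (later stages wait). *Let $k_0\le k\le N$ and $t\le T_k$. Suppose the peaks of the stages $j>k$ stay in $R_k$ during $[0,t)$. Then, during $[0,t]$, $h=h(0)$ on the middle third of every flank in $\mathcal F_k$, and*
$$\|h-h(0)\|_{L^1(\mathbb T\setminus R_k)}\le e^{-c/\sigma_k},$$
*where $c>0$ is absolute. For $k=N$, the estimate holds on all of $\mathbb T$.*

*Proof.* As long as the first assertion holds, every peak other than those of the stages $j>k$ lies between two branches with nonempty interior. It therefore survives and expands, and its length is at least $0.7\sigma_k$. By (2.1), outside $R_k$ we have
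$$|w-w_0|\le T_k\max\big(1,A_+(0.7\sigma_k)\big)\le e^{-1/(10\sigma_k)}.\tag{4.6}$$
For $k=N$, this holds everywhere. Interpolating with the energy bound gives the $L^1$ estimate.

Suppose that, at such a time, an extremal facet meets the middle half of an ascending flank in $\mathcal F_k$. If it is the peak above the flank, then $h$ is constant on the top quarter of the flank. If it is the valley below, then $h$ is nonincreasing on the bottom quarter, because the preceding peak lies to the left of the flank.

In both cases, the third difference of $w$ across that quarter is nonpositive. The third difference of $w_0$ is at least $c\eta_k\sigma_k^4$. This contradicts (4.6). Descending flanks are symmetric.

So no extremal facet meets the middle halves. By continuity in $L^1$, none meets the middle thirds for a short time afterward. The first assertion therefore continues up to time $t$. ∎

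We say that $h$ *delivers the signal $r$ to stage $k$* if the following two conditions hold.

1. The peaks of the stages $j>k$ stay in $R_k$ during $[0,T_k]$, and none is left at time $T_k$.
2. In the coordinates of stage $k$, $h(T_k)$ is within $\sigma_k^{1/2}$, in $L^1(-1,-\frac56)$, of the function $3\Theta_k+Y\mathbf 1_{\{x<-7/8+r\}}$, for some $Y\in[1,4]$.

By Lemma 4.6, $h$ delivers the signal $s$ to stage $N$.

**Lemma 4.7** (one stage). *For each $\Theta\ge4$ and $\delta\le\delta_*(\Theta)$, there is $k_*(\Theta,\delta)$ with the following property, for every admissible sequence and all $N,s$. Suppose that $k_0<k\le N$, $k\ge k_*$, and $(\Theta_k,\delta_k)=(\Theta,\delta)$. If $h$ delivers a signal $r$ with $|r|\le\delta$ to stage $k$, then it delivers to stage $k-1$ a signal $r'$ with*
$$|r'-\Gamma r/6|\le\delta.$$
*Moreover, in the coordinates of stage $k-1$, $h(T_{k-1})$ has exactly two values on $(-1,-\frac56)$, separated by a jump of size at least $1$ at $-\frac78+r'$.*

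*Proof.* Otherwise there are counterexamples with $k\to\infty$, along which $r$ and $Y$ converge. We work in the coordinates of stage $k$. Let $g_\lambda$ be the spreading flow from the amplifier with the limiting values of $r$ and $Y$. By Lemma 4.6, $h(T_k)\to g_{2/3}$ in $L^1(I)$.

**Applying the limit dynamics.** Let $\theta$ be the first time after $T_k$ at which a peak of stage $k$ meets $\partial I$, or $T_{k-1}$ if that comes earlier. Before $\theta$, the peaks of the stages $j\ge k$ stay in $R_{k-1}$. Lemma 4.6, applied to $k-1$, keeps all other peaks out of $I$.

The solution is also uniformly bounded on $I$. Indeed, each of its values there is an initial value, or a present or past height of an extremal facet. Peaks descend and valleys rise. Each valley in question lies below the next peak on its right, or below the flank of the next receiver. Finally, admissibility bounds the initial heights of all stages $j\ge k$ by $C(\Theta,\delta)$ in the present units.

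Proposition 4.4 therefore applies up to $\theta$. Suppose a peak met $\partial I$ at time $\theta$. By (A), $h(\theta)$ would be constant on an interval of length at least $\frac23-o(1)$ at one end of $I$. This is impossible, since the end steps of $g_\lambda$ are shorter.

Thus $\theta=T_{k-1}$, and $h(T_{k-1})\to g_4$. All steps of $g_4$ are shorter than $4$, so by (A) no peak remains in $I$. This proves the first condition for delivery.

**The outgoing jump is sharp.** By Proposition 4.4, the peak of the last collector survives until clock $\lambda^\sharp$. By (A) and Lemma 4.5, it is from then on the only peak in $I$. Until it disappears, it has length at least $3$ and lies within $o(1)$ of $[E_{n-1},E_n]$. So it contains $[3n-1,3n+\frac1{16}]$.

The branch on its right initially ends before $3n+\frac1{16}$, and its interior can only shrink. Hence this branch is now a wall. The right end of the valley beyond the wall only moves outward, so the valley contains $[3n+\frac12,3n+\frac34]$. By Lemma 4.6, its height is $O(e^{-c'/\sigma_k})$ for some $c'>0$.

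The peak, whose height is $2\Theta+O(\delta)+o(1)$, thus disappears by merging with the valley on its left. Afterward, its former facet is at rest, except where the right valley advances into it.

Consequently, $h(T_{k-1})$ takes exactly two values on $[3n-\frac12,3n+\frac12]$. By the convergence to $g_4$, the upper value is $2\Theta+O(\delta)+o(1)$, and the position of the jump tends to $E_n$. In the coordinates of stage $k-1$, lengths are divided by $6$ and heights by $\Theta$. After decreasing $\delta_*(\Theta)$ once and for all if necessary, the jump has size in $[1,4]$. The estimate for $r'$ follows from (4.3). This contradicts the choice of the counterexamples. ∎

*Proof of Theorem 4.1.* List pairs $(\Theta,\delta)$, starting with $(4,\delta_*(4))$. To obtain the next pair, halve $\delta$ if $\delta>\delta_*(\Theta+1)$, and increase $\Theta$ by one otherwise.

Let $(\Theta_k,\delta_k)$ run through this list so slowly that each pair is used only when $k\ge\max(k_*(\Theta,\delta),\Theta,n(\Theta),1/\delta)$, taking $k_0$ large enough for the first pair. This sequence is admissible, Lemma 4.7 applies at every $k>k_0$, and $\Theta_k\to\infty$.

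For each $m$, the $C^m$ norm of the profile on stage $k$ is at most $C_mk^2\eta_k\sigma_k^{-2m}$. This tends to zero, because $\Theta_k\to\infty$. Hence $h_0\in C^\infty$, and $h_0^{N,s}\to h_0$ in $C^\infty$ as $N\to\infty$, uniformly in $s$.

Fix $N$. We claim that for each $k$ with $k_0\le k\le N$, there is a compact interval of parameters $s$ on which a signal $r_k(s)$ is delivered to stage $k$, with $r_k$ continuous and onto $[-\delta_k,\delta_k]$.

For $k=N$, take $r_N(s)=s$. Suppose the claim holds for some $k>k_0$. Lemma 4.7 defines $r_{k-1}(s)$ on the same interval, as the position of a jump of size at least $1$. By Theorem 3.1, $h(T_{k-1})$ depends continuously on $s$ in $L^1$, so $r_{k-1}$ is continuous. At parameters where $r_k=\pm\delta_k$, it takes values of opposite signs and of modulus at least
$$\big(\tfrac{20}6-1\big)\delta_k>\delta_{k-1}.$$
So a subinterval is mapped onto $[-\delta_{k-1},\delta_{k-1}]$. This proves the claim.

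Now fix $r\in[-\delta_{k_0},\delta_{k_0}]$. For each $N>k_0$, choose $s_N$ with $r_{k_0}(s_N)=r$. By Proposition 2.6, a subsequence of the solutions with data $h_0^{N,s_N}$ converges to a weak solution with datum $h_0$.

At time $T=T_{k_0}$, in the coordinates of stage $k_0$, this solution has exactly one jump in $(-1,-\frac56)$, located at $-\frac78+r$. Different values of $r$ therefore give different solutions. ∎
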